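\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{On the Dimension Needed to Preserve Statistical Distance Measures on the Probability Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many bins are needed to replace $n$ histograms by new histograms whose pairwise $f$-divergences agree with the original ones up to an additive error $\epsilon$, with no rescaling. Unbounded divergences need $\Omega(n)$ bins. Every bounded divergence needs only $O(\log n)$ bins for fixed $\epsilon$, but total variation is the only one, up to a constant multiple, for which the dependence on $1/\epsilon$ is polynomial. All the others need at least $\exp(\Omega(1/\sqrt\epsilon))\log n$ bins when $\epsilon$ is small and $n$ is large in terms of $\epsilon$. In the same regime, and under a mild tail condition on $f''$, we determine the exponent up to a constant factor from a modulus of concentration of $f''$. The answer is $\exp(\Theta(1/\sqrt\epsilon))\log n$ for the squared Hellinger and Jensen-Shannon divergences, and $\exp(\Theta(1/\epsilon))\log n$ for the hockey-stick divergences other than total variation. Every power of $1/\epsilon$ between these two occurs. The same methods give $\alpha^{-\Theta(1/\sqrt\epsilon)}\log n$ for the Bhattacharyya distance on $\alpha$-constrained histograms with $\alpha\le\epsilon^2$. They also give $m^{1/\epsilon}\log n$, up to factors polynomial in $m/\epsilon$, for $m$-class Bayes errors that may rise by $\epsilon$ and fall by $\epsilon^2/m$. The embeddings are randomized and oblivious to the data, while the lower bounds hold for arbitrary maps.
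\end{abstract}

\section{Introduction}
\label{intro}

Images, documents and biological sequences are often stored as histograms with a very large number of bins, and are compared using a statistical distance measure. The cost of storing such a collection and of answering proximity queries on it grows with the number of bins. For Euclidean data the remedy is the Johnson-Lindenstrauss Lemma \cite{jl}, which reduces any $n$ points to $O(\epsilon^{-2}\log n)$ dimensions. It is natural to look for the same remedy on the probability simplex.

Two requirements are particular to this setting. First, the reduced objects should again be histograms, so that they can be sampled from and passed to the same algorithms as the original data. Second, the values of a statistical distance have a meaning of their own. The Bhattacharyya coefficient, for instance, bounds the error probability of a Bayesian classifier. An embedding that shrinks all divergences by a large common factor turns easy classification problems into hard ones.

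Bhattacharya, Kar and Pal \cite{bkp} studied dimensionality reduction for several such measures. They used random projections of square-root vectors to approximate the Bhattacharyya distance, with small additive error, on histograms whose entries are bounded from below. The projected vectors generally have negative entries, and so do not represent histograms. Their paper ends by asking about the Kullback-Leibler divergence and about other statistical distance measures. Kyng, Phillips and Venkatasubramanian \cite{kpv} obtained images on the simplex for the Hellinger distance, provided the inputs lie close to the uniform distribution. The closest earlier result is due to Abdullah, Kumar, McGregor, Vassilvitskii and Venkatasubramanian \cite{akmvv}. They embed arbitrary histograms under the Hellinger, Jensen-Shannon and symmetrized $\chi^2$ divergences into a simplex with $O(\epsilon^{-2}\log n)$ bins and distortion $1+\epsilon$. Their embedding rescales the data into a small neighborhood of the uniform distribution, so it meets the first requirement but not the second.

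For normed spaces, Brinkman and Charikar \cite{bc} showed that $l_1$, and hence total variation, needs polynomially many dimensions at constant distortion. Eskenazis \cite{esk} obtained logarithmic dimension with additive error for subsets of $L_p$ whose pointwise maximum has bounded norm, a condition that general sets of histograms do not satisfy. These results may suggest that the smooth divergences are the easy ones and that total variation is the hard one. We show that when the values are to be preserved additively, the order is reversed.\\

\noindent
\textbf{Our Contributions}: Let $k_f(n,\epsilon)$ be the number of bins needed to preserve the $f$-divergences among $n$ histograms up to additive error $\epsilon$. We prove that every nontrivial $f$-divergence falls into exactly one of three classes.
\begin{enumerate}
\item For multiples of total variation, $k_f(n,\epsilon)=O(\epsilon^{-3}\log n)$ (Theorem~\ref{tv}).
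\item For every other bounded divergence, $k_f(n,\epsilon)=O_{f,\epsilon}(\log n)$, and $k_f(n,\epsilon)\ge e^{c_f/\sqrt\epsilon}\ln n$ for small $\epsilon$ and $n\ge n_0(f,\epsilon)$ (Theorems~\ref{upper} and \ref{main}).
\item For unbounded divergences, $k_f(n,\epsilon)\ge(n-1)/4$ (Theorem~\ref{unbounded}).
\end{enumerate}
The main work concerns the second class. If $f''$ satisfies a tail condition, which holds for all the standard examples, Theorem~\ref{main} gives matching bounds
\[
k_f(n,\epsilon)=\exp\big(\Theta(T_f(\epsilon))\big)\ln n
\]
in the same range of $\epsilon$ and $n$. Here $T_f$ is read off from the way $f''$ concentrates on short intervals. One consequence is that the rescaling in \cite{akmvv} cannot be removed while keeping the dimension polynomial in $1/\epsilon$ and logarithmic in $n$.

Section~\ref{prelim} sets up the definitions, and Section~\ref{bounded} treats bounded divergences. Section~\ref{bhat} returns to the additive-error problem of \cite{bkp} with images on the simplex. It gives an upper bound for all $\alpha$-constrained sets, which is matched for small $\epsilon$, $\alpha\le\epsilon^2$ and large $n$. It also finds the sharp constant in the exponent for Bayes errors under an essentially one-sided tolerance. Section~\ref{kl} treats unbounded divergences, and Section~\ref{conclude} lists what remains open.

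Several ingredients come from earlier work. Our embeddings are built from the max-stable sketches of Cohen \cite{cohen} and of Stoev and Taqqu \cite{st}. Spreading mass over many logarithmic scales, at a cost inversely related to the number of scales, is the idea behind the embezzling states of van Dam and Hayden \cite{vdh}. Accumulating entropy along a recursive point set was used by Regev \cite{regev} for lower bounds in $l_1$. The bound for total variation is a variant of known single-scale embeddings \cite{kor,bg}, and is included to complete the classification.

\section{Preliminaries}
\label{prelim}

Let $\Delta_d$ be the set of histograms with $d$ bins, that is, nonnegative vectors $P=(p_1,\dots,p_d)$ with sum $1$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and we assume $n\ge2$.

\begin{definition}[$f$-divergence]
Let $f$ be convex and not affine on $(0,\infty)$, with $f(1)=0$. Put $f(0)=\lim_{x\downarrow0}f(x)$ and $f'(\infty)=\lim_{x\to\infty}f(x)/x$. Then $D_f(P,Q)=\sum_i q_if(p_i/q_i)$, where a term with $q_i=0<p_i$ equals $p_if'(\infty)$ and a term with $p_i=q_i=0$ vanishes. The divergence is \emph{bounded} if $f(0)$ and $f'(\infty)$ are finite, and \emph{unbounded} otherwise.
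\end{definition}

The largest value of a bounded divergence is $f(0)+f'(\infty)$. We always normalize this to $1$, and call $S=1-D_f$ the \emph{similarity}.

\begin{definition}[Additive embedding]
A map $P\mapsto P'$ from a set of histograms into $\Delta_k$ is an \emph{$\epsilon$-additive embedding} if $|D_f(P',Q')-D_f(P,Q)|\le\epsilon$ for all ordered pairs in the set. We let $k_f(n,\epsilon)$ be the least $k$ such that every set of at most $n$ histograms, with any number of bins and with finite pairwise divergences, has such an embedding.
\end{definition}

Our lower bounds for bounded divergences assume that $n$ is large in terms of $\epsilon$. Some such assumption is needed, since Carath\'eodory's theorem gives an exact embedding with $n^2$ bins.

For $u\in\mathbb{R}$ define
\[
s_u(p,q)=\min\left(e^{u_-}p,\ e^{u_+}q\right).
\]
The quantities $1-\sum_is_u(p_i,q_i)$ are the \emph{hockey-stick divergences}, and $u=0$ gives the total variation distance $TV$. The following representation is classical (see \cite{lv}).

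\begin{lemma}
\label{mixture}
For every bounded divergence there is a probability measure $\mu$ on $\mathbb{R}$ such that
\[
S(P,Q)=\sum_is(p_i,q_i),\qquad s(p,q)=\int s_u(p,q)\,d\mu(u).
\]
It is the image of $\min(1,y)f''(dy)$ under $u=\ln y$, where $f''$ is understood as a measure.
\end{lemma}
\begin{proof}
The function $\sigma(x)=f(0)+f'(\infty)x-f(x)$ is concave, with $\sigma(0)=0$, $\sigma(1)=1$ and $\sigma(x)/x\to0$ at infinity. Its right derivative at $x$ is therefore $f''((x,\infty))$, so $\sigma(x)=\int\min(x,y)f''(dy)$. Take $s(p,q)=q\sigma(p/q)$ and $s(p,0)=0$.
\end{proof}

We call $\mu$ the \emph{mixing measure}. Every probability measure arises in this way, and exchanging the two arguments of the divergence reflects $\mu$ about the origin. The function $s$ is nondecreasing in each argument and homogeneous of degree one, and it satisfies
\begin{equation}
\label{minmax}
\min(p,q)\le s(p,q)\le\max(p,q),\qquad \lim_{x\downarrow0}s(1,x)=\lim_{x\downarrow0}s(x,1)=0.
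\end{equation}

\begin{definition}[Modulus of concentration]
For $T\ge2$ let
\[
\omega(T)=\sup_{t\ne0}\ \frac{|t|}{T}\,\mu\left(\left[t-\frac{|t|}{T},\ t+\frac{|t|}{T}\right]\right),
\qquad
T_f(\epsilon)=\inf\{T\ge2:\omega(T)\le\epsilon\}.
\]
We write $\omega_b(T)$ for the same supremum over $0<|t|\le b$.
\end{definition}

\begin{definition}[Tame divergence]
A bounded divergence is \emph{tame} if, outside some bounded interval, $\mu$ has a density that is $O(|u|^{-3})$.
\end{definition}

Tameness restricts $f$ only near $0$ and $\infty$. Elsewhere $f''$ may be an arbitrary measure.

\begin{lemma}
\label{modulus}
We have $\omega(MT)\le\omega(T)/M$ for $M\ge1$. If the divergence is not total variation, there are $b\ge1$ and $c>0$ with $\omega_b(T)\ge c/T^2$ for all $T\ge2$. If it is also tame, then $b$ can be chosen so that $\omega(T)=O(\omega_b(T))$.
\end{lemma}
\begin{proof}
The first claim holds because the intervals shrink as $T$ grows. If $\mu$ is not the point mass at $0$, then after a possible reflection $\mu([a,2a])>0$ for some $a>0$. The interval $[a,2a]$ is covered by at most $2T$ of the intervals in the definition of $\omega$, with centers in $[a,2a]$. Hence $\omega_b(T)\ge a\mu([a,2a])/(2T^2)$ for $b\ge2a$. In the tame case, take $b$ so large that the density bound holds for $|u|\ge b/2$. Each $t$ with $|t|>b$ then contributes $O(T^{-2})$.
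\end{proof}

All our embeddings have the following form. Let $E_1,\dots,E_d$ be independent exponential variables of mean $1$. For a nonzero vector $w\ge0$ put $X_w=\max_iw_i/E_i$. It is a standard property of exponential variables that
\begin{equation}
\label{race}
\Pr[X_w\le x]=e^{-\|w\|_1/x},
\end{equation}
and that the maximizing index equals $i$ with probability $w_i/\|w\|_1$, independently of $X_w$.

\begin{definition}[Profile embedding]
Given $\phi:(0,\infty)\to[0,\infty)$, take $k$ independent copies $X^1,\dots,X^k$ of the sketch $w\mapsto X_w$. The \emph{embedding with profile $\phi$} maps $P$ to the histogram proportional to $(\phi(X_P^1),\dots,\phi(X_P^k))$, or to the uniform histogram if this vector vanishes.
\end{definition}

This map is chosen without looking at the data and is evaluated with $O(dk)$ operations. To analyze it we use two standard inequalities \cite{blm}. Let $\bar V$ be the average of $k$ independent copies of a variable $V\in[0,M]$. Hoeffding's inequality gives $\Pr[|\bar V-\E V|>\xi]\le2e^{-2k\xi^2/M^2}$. If $\E V\le Z$ and $\xi\le1$, Bernstein's inequality gives $\Pr[|\bar V-\E V|>\xi Z]\le2e^{-k\xi^2Z/(3M)}$.

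\section{The Class of Bounded Divergences}
\label{bounded}

Throughout this section $D_f$ is bounded. Constants may depend on $f$ unless they are called absolute.

\subsection{Dimensionality Reduction for Bounded Divergences}

We use a profile that is linear up to a slowly varying factor. For $T\ge4$ let
\[
\rho(v)=\min(v,T-v)_+,\qquad g(v)=\frac{12\rho(v)^2}{T^3},\qquad \phi(x)=x\,g(\ln x-2T).
\]
Then $g$ is a symmetric unimodal probability density on $[0,T]$ with maximum $3/T$. The profile vanishes outside $[e^{2T},e^{3T}]$ and is at most $e^{3T}$. Define
\[
s^*(p,q)=\int s\big(p\,g(v+\ln(p/q)),\ q\,g(v)\big)\,dv,\qquad S^*(P,Q)=\sum_is^*(p_i,q_i),
\]
with $s^*=0$ when $pq=0$. The integral of a minimum is at most the minimum of the integrals, so $S^*\le S\le1$. We first show that the embedding reproduces $S^*$ almost exactly.

\begin{lemma}
\label{sketch}
Let $k=\lceil3e^{8T}\ln n\rceil$. For any $n$ histograms, with probability at least $1-1/n$ the embedding with profile $\phi$ satisfies $|S(P',Q')-S^*(P,Q)|\le C_0e^{-T}$ for all pairs, where $C_0$ is absolute.
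\end{lemma}
\begin{proof}
Fix $P\ne Q$. Put $w=(P+Q)/2$ and $Y=X_w$, and let $I$ be the maximizing index. The probability that two distinct indices have $w_i/E_i\ge e^{2T}/2$ is at most $4e^{-4T}$. Outside this event, $p_i/E_i$ and $q_i/E_i$ are below $e^{2T}$ for all $i\ne I$, and so
\[
\phi(X_P)=\phi(Yp_I/w_I),\qquad\phi(X_Q)=\phi(Yq_I/w_I),
\]
where $\phi(0)=0$. By (\ref{minmax}) and (\ref{race}), $\E\, s(\phi(X_P),\phi(X_Q))$ is thus within $4e^{-T}$ of
\[
\sum_{i:\,p_iq_i>0} w_i\int_0^\infty s\big(\phi(yp_i/w_i),\phi(yq_i/w_i)\big)\,e^{-1/y}\,\frac{dy}{y^2}.
\]
The integrand vanishes unless $y\ge e^{2T}/2$, and there $1-2e^{-2T}\le e^{-1/y}\le1$. If the factor $e^{-1/y}$ is dropped, the substitution $y=w_ie^v$ and homogeneity turn the sum into $S^*(P,Q)$. In the same way, $1-e^{-2T}\le\E\phi(X_P)\le1$.

By Hoeffding's inequality, each of these $n^2$ expectations is within $e^{-T}$ of the corresponding average over the $k$ copies, except with probability $2n^{-6}$. On this event the normalizing sums are $k(1\pm2e^{-T})$. Since $s$ is monotone and homogeneous, normalization changes the average of $s$ by a factor $1+O(e^{-T})$.
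\end{proof}

It remains to compare $S^*$ with $S$. For a single hockey-stick divergence the loss can be computed exactly.

\begin{lemma}
\label{loss}
Let $t>0$, $h=t/T$ and $J(z)=\int(g(v+t)-e^zg(v))_+\,dv$ for $z\ge0$. Then
\begin{equation}
\label{exactloss}
s(1,e^{-t})-s^*(1,e^{-t})=\int s_u(1,e^{-t})\,J(|u-t|)\,d\mu(u).
\end{equation}
Moreover $J(z)\le\min(1,3h)$, and $J(z)\le168h^3/\min(z,1)^2$ for $z>0$.
\end{lemma}
\begin{proof}
By the symmetry of $g$, the value of $J$ is unchanged if $g(v+t)$ and $g(v)$ are exchanged. So for $x,y>0$,
\[
\min(x,y)-\int\min\big(xg(v+t),yg(v)\big)\,dv=\min(x,y)\,J(|\ln(x/y)|).
\]
Taking $x=e^{u_-}$ and $y=e^{u_+-t}$ and integrating over $u$ gives (\ref{exactloss}).

The function $J$ is nonincreasing, and $J(0)\le\min(1,t\max g)$ by unimodality. For $0<z\le1$, write $\rho=\rho(v)$ and observe that
\[
\rho(v+t)^2-e^z\rho^2\le t^2+2t\rho-z\rho^2\le2t^2/z.
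\]
The left side is positive only if $\rho(v+t)>0$ and $\rho<3t/z$. These conditions confine $v$ to a set of measure at most $7t/z$. Hence $J(z)\le168h^3/z^2$.
\end{proof}

\begin{theorem}
\label{upper}
For every bounded divergence and every $\epsilon>0$ we have $k_f(n,\epsilon)\le C(f,\epsilon)\ln n$. If the divergence is tame and is not total variation, then $k_f(n,\epsilon)\le e^{CT_f(\epsilon)}\ln n$, where $C$ depends only on $f$.
\end{theorem}
\begin{proof}
Let $\mathcal{E}(T)$ be the supremum of (\ref{exactloss}) over $t>0$, taken both for $\mu$ and for its reflection. Bins with $p_i=q_i$ or $p_iq_i=0$ lose nothing, so
\[
0\le S(P,Q)-S^*(P,Q)\le\mathcal{E}(T)\sum_i\max(p_i,q_i)\le2\mathcal{E}(T).
\]
The loss (\ref{exactloss}) is at most $s(1,e^{-t})\min(1,3t/T)$. By (\ref{minmax}) this tends to $0$ uniformly in $t$ as $T\to\infty$. Together with Lemma~\ref{sketch}, this proves the first claim.

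In the tame case we split the integral in (\ref{exactloss}) into three parts, using $s_u(1,e^{-t})\le1$.

On $|u-t|\ge1$ we have $J\le\min(1,168h^3)\le168h^2$. This part is therefore at most $168t^2s(1,e^{-t})/T^2$. It is $O(T^{-2})$, because $s(1,e^{-t})\le e^{-t/2}+\mu((t/2,\infty))=O(t^{-2})$.

The range $t/2<|u-t|<1$ is empty unless $t<2$. There $J\le672t/T^3=O(T^{-3})$.

Cut the remaining range, which lies in $[t/2,3t/2]$, at the points $t+jh$ with $j\in\mathbb{Z}$. Each piece lies within $h/2$ of its midpoint $t'$, and $t'/T\ge h/2$. So each piece has measure at most $T\omega(T)/t'\le2\omega(T)/h$. On the $j$-th piece $J=O(h/(1+j^2))$. This part is therefore $O(\omega(T))$.

By Lemmas~\ref{modulus} and \ref{sketch}, the total error of the embedding is at most $C'\omega(T)$ for some constant $C'\ge1$. Take $T=2C'T_f(\epsilon)$. Then $\omega(T)\le\omega(2T_f(\epsilon))/C'\le\epsilon/C'$, and $k\le e^{9T}\ln n$.
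\end{proof}

\subsection{The Ladder Technique}
\label{ladder}

We now develop a technique for lower bounds. The hard instances are uniform distributions on intervals whose lengths form a geometric progression. Passing to shorter intervals multiplies all nonzero probabilities by the same factor. If the images imitate this at every step, then some image has very large entries, and there are not many such histograms.

\begin{definition}[Ladder]
Let $e^t=a_1/a_2>1$ with $a_1,a_2$ positive integers. The \emph{$t$-ladder of height $L$} has levels $\ell=0,\dots,L$. Level $\ell$ consists of the uniform distributions $P_A$ on the intervals $A$ of the partition of $[0,1]$ into $N_\ell=a_1^{L-\ell}a_2^{\ell}$ equal parts. We regard them as histograms with $(a_1a_2)^L$ bins.
\end{definition}

\begin{definition}[Pairing and defect]
Suppose each $P_A$ is assigned an image $P_A'\in\Delta_k$. A \emph{pairing} of levels $\ell$ and $\ell+1$ is a list of pairs $(p,q)$. Each of the $kN_\ell$ entries of the images at level $\ell$ is used once as a first coordinate, each entry at level $\ell+1$ is used once as a second coordinate, and all remaining coordinates are $0$. Its \emph{defect} is
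\[
\frac1{N_\ell}\sum(e^tq-p)_+=\frac1{N_\ell}\sum(p-e^tq)_+.
\]
\end{definition}

The two expressions agree because $\sum p=N_\ell=e^t\sum q$. We call $\sum_i\min(p_i,q_i)$ the \emph{overlap} of two histograms.

\begin{lemma}
\label{drift}
Let $0<\tau\le1/4$ and $0<\delta\le t/8$. Map $r$ copies of the $t$-ladder of height $L=\lceil1/(\delta\tau)\rceil$ into $\Delta_k$. Suppose that any two consecutive levels of a copy have a pairing of defect at most $\delta$, and that images from different copies have overlap at most $\tau/2$. Then
\[
k\ge\frac{K\ln r}{\ln(e(K+1))},\qquad\text{where }K=\tau\exp\left(\frac{(1-3\tau)t}{\delta}-t-1\right).
\]
\end{lemma}
\begin{proof}
Call an image \emph{heavy} if its entries exceeding $K/k$ have total mass more than $\tau$. We first show that every copy has a heavy image.

Put $H=(1-3\tau)t/\delta-1\ge1$, so that $K=\tau e^{H-t}$. Let $\Phi(x)$ be $\ln(kx/\tau)$ clipped to $[0,H]$, with $\Phi(0)=0$. The function $x\Phi(x)$ is nondecreasing and $(H+1)$-Lipschitz. Let $\Psi_\ell\in[0,H]$ be the sum of $x\Phi(x)$ over all entries $x$ at level $\ell$, divided by $N_\ell$. The pairing gives
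\[
\Psi_\ell\ge\frac1{N_{\ell+1}}\sum q\,\Phi(e^tq)-(H+1)\delta.
\]
We have $\Phi(e^tq)\ge\Phi(q)$ always, and $\Phi(e^tq)=\Phi(q)+t$ when $\tau/k\le q\le K/k$. The entries of a histogram below $\tau/k$ have mass at most $\tau$. If no image is heavy, it follows that
\[
\Psi_\ell\ge\Psi_{\ell+1}+(1-2\tau)t-(1-3\tau)t=\Psi_{\ell+1}+\tau t.
\]
Then $\Psi_0\ge L\tau t\ge t/\delta>H$, which is impossible.

Choose a heavy image $(x_1,\dots,x_k)$ from each copy and encode it by the integers $v_i=\lfloor kx_i/K\rfloor$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $(K/k)\sum_iv_i>\tau/2$. Two chosen images with the same code would thus have overlap more than $\tau/2$, so the codes are distinct. They are nonnegative integer vectors with sum at most $M=\lfloor k/K\rfloor$. Hence
\[
\ln r\le\ln\binom{k+M}{M}\le M\ln\left(e\left(1+\frac kM\right)\right)\le\frac kK\ln(e(K+1)),
\]
because $x\ln(e(1+k/x))$ increases with $x$.
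\end{proof}

In every application we place the copies on disjoint sets of bins. The size of a copy depends only on $t$, $\delta$ and $\tau$. For large $n$ we can therefore fit $r\ge\sqrt n$ copies into a set of at most $n$ histograms.

\subsection{Lower Bound on the Dimension}

The next task is to extract a pairing of small defect from the values of a single, arbitrary divergence. The difficulty is that the images of disjoint intervals need not have disjoint supports. A bin may then contribute to the similarity of one histogram with several of its neighbors. The following inequality controls these additional contributions.

\begin{lemma}
\label{absorb}
For $b\ge0$ and $\kappa>0$ there is $\Lambda=\Lambda(f,b,\kappa)$ such that, whenever $0\le p\le p^*$ and $0\le q\le q^*$,
\begin{align}
s(p,q)&\le\Lambda s(q^*,q)+\kappa\int_{u\ge b}(p-e^uq^*)_+\,d\mu(u),\label{abs1}\\
s(p,q)&\le\Lambda s(p,p^*)+\kappa\int_{u\le0}(q-e^{-u}p^*)_+\,d\mu(u).\label{abs2}
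\end{align}
\end{lemma}
\begin{proof}
If $\mu([b,\infty))=0$, then $s(p,q)\le e^bq\le e^bs(q^*,q)$. Otherwise, as $x\downarrow0$, the integral $\int_{u\ge b}(1-e^ux)_+\,d\mu$ has a positive limit while $s(1,x)\to0$. So there is $x_0\in(0,1]$ such that $s(1,x)$ is at most $\kappa$ times this integral for $x\le x_0$. If $q^*\le x_0p$, then $s(p,q)\le s(p,q^*)$ is bounded by the second term of (\ref{abs1}). If $q^*>x_0p$, then $s(p,q)\le s(q^*,q)/x_0$. This proves (\ref{abs1}). Inequality (\ref{abs2}) is the case $b=0$ of (\ref{abs1}) for the reflected measure.
\end{proof}

\begin{lemma}
\label{rigid}
For $b\ge1$ there is $C_1=C_1(f,b)$ with the following property. Let $0<t\le b$ with $e^t$ rational, let $0<h\le\min(t,1)$, and suppose $w=\mu([t-h,t+h])>0$. Under any $\epsilon$-additive embedding of a $t$-ladder, any two consecutive levels have a pairing of defect at most $2h+C_1\epsilon/w$.
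\end{lemma}
\begin{proof}
Let $A$ range over the $N=N_\ell$ intervals of level $\ell$, and let $B$ range over the longer intervals of level $\ell+1$. Join $A$ and $B$ by an edge if their intersection has positive length. Each $A$ has at most two neighbors, and each $B$ has at most $\gamma=\lceil e^b\rceil+1$. In the original ladder,
\[
\sum_{\text{edges}}S(P_A,P_B)=\sum_{\text{edges}}|A\cap B|\,s(N,Ne^{-t})=Ns(1,e^{-t}).
\]
There are at most $2N$ edges, so the images satisfy
\begin{equation}
\label{edges}
\sum_{\text{edges}}S(P_A',P_B')\ge Ns(1,e^{-t})-2N\epsilon.
\end{equation}

We build the pairing one bin at a time. Fix a bin of $\Delta_k$, and let $p_A$ and $q_B$ be the entries of the images in it. Each interval \emph{prefers} its neighbor with the largest entry, with ties broken in a fixed way. Call an edge \emph{matched} if its ends prefer each other. The matched edges form a matching. List $(p_A,q_B)$ for each matched edge, and pair every remaining entry with $0$. Doing this for all bins gives a pairing, whose defect we call $\delta$.

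Define
\[
\Gamma(p,q)=\int_{u\ge t}(p-e^uq)_+\,d\mu(u)+\int_{u<t}(e^{u_+}q-e^{u_-}p)_+\,d\mu(u),
\]
and let $G$ be the sum of $\Gamma$ over the pairing. We have
\[
s(p,q)=p\,\mu([t,\infty))+q\int_{u<t}e^{u_+}d\mu(u)-\Gamma(p,q).
\]
Since $\sum p=N$ and $\sum q=Ne^{-t}$, the sum of $s$ over the pairing is $Ns(1,e^{-t})-G$. This is exactly the contribution of the matched edges to the left side of (\ref{edges}).

Consider an edge $(A,B)$ that is not matched in a given bin, and put $\kappa=1/(2\gamma)$. If $A$ prefers $B^*\ne B$, apply (\ref{abs1}) with $q^*=q_{B^*}$. The entry $p_A$ is paired with $q_{B^*}$ or with $0$, and $b\ge t$. So the integral in (\ref{abs1}) is at most the value of $\Gamma$ on the pair containing $p_A$. In each bin this case occurs at most once for each $A$.

Otherwise $B$ prefers some $A^*\ne A$, and we apply (\ref{abs2}) with $p^*=p_{A^*}$. The integral is now at most the value of $\Gamma$ on the pair containing $q_B$. In each bin this case occurs at most $\gamma-1$ times for each $B$. Over all bins, the integral terms thus total at most $\kappa\gamma G=G/2$.

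The terms with coefficient $\Lambda$ involve two distinct intervals of the same level that have a common neighbor. Such intervals have similarity $0$, so their images have similarity at most $\epsilon$. Summing over the ordered pairs of neighbors of each interval, these terms total at most $\Lambda(2+\gamma^2)N\epsilon$. Comparison with (\ref{edges}) gives
\[
G\le C_1N\epsilon,\qquad C_1=4+2\Lambda(2+\gamma^2).
\]

Finally let $u\in[t-h,t+h]$, so that $u\ge0$. Summed over the pairing, the integrand of $\Gamma$ at $u$ is at least $N\delta-|e^u-e^t|\sum q\ge N(\delta-2h)$. Hence $G\ge wN(\delta-2h)$, and the result follows.
\end{proof}

Combining Lemmas~\ref{drift} and \ref{rigid} gives our main theorem.

\begin{theorem}
\label{main}
Let $D_f$ be a bounded divergence other than total variation. There are constants $c,C,\epsilon_0>0$, depending only on $f$, such that for $0<\epsilon\le\epsilon_0$ and $n\ge n_0(f,\epsilon)$,
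\[
k_f(n,\epsilon)\ge e^{c/\sqrt\epsilon}\ln n.
\]
If $D_f$ is tame, then in the same range
\[
e^{cT_f(\epsilon)}\ln n\le k_f(n,\epsilon)\le e^{CT_f(\epsilon)}\ln n.
\]
\end{theorem}
\begin{proof}
Take $b$ from Lemma~\ref{modulus}, and take $C_1$ from Lemma~\ref{rigid} to be valid for both $\mu$ and its reflection. We claim that for all sufficiently large $T$,
\begin{equation}
\label{claim}
2C_1\epsilon\le\omega_b(T)\quad\Longrightarrow\quad k_f(n,\epsilon)\ge e^{T/30}\ln n\ \text{ for all large }n.
\end{equation}

Choose $t_0$ at which the expression defining $\omega_b(T)$ is at least half its supremum. By exchanging the arguments of the divergence if necessary, assume $t_0>0$. Choose $t\in[t_0-t_0/(4T),t_0]$ with $e^t$ rational, and put $h=2t/T$. Then $[t-h,t+h]$ contains $[t_0-t_0/T,t_0+t_0/T]$. Its measure $w$ therefore satisfies $hw\ge\omega_b(T)/2\ge C_1\epsilon$.

For large $T$ we have $h\le\min(t,1)$. Lemma~\ref{rigid} then gives pairings of defect at most $\delta=3h=6t/T$, and $\delta\le t/8$. By (\ref{minmax}), images from different copies of the ladder have overlap at most $\epsilon$. This is at most $1/8$, since $\omega_b(T)\le b/T$. Lemma~\ref{drift} applies with $\tau=1/4$, $r\ge\sqrt n$ and $K=\frac14e^{T/24-t-1}$. As $t\le b$, this proves (\ref{claim}).

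By Lemma~\ref{modulus}, the hypothesis of (\ref{claim}) holds when $T$ is a small constant times $\epsilon^{-1/2}$. This gives the first bound.

In the tame case $\omega\le C_2\omega_b$ for some $C_2\ge1$. Take $T=T_f(\epsilon)/(4C_1C_2)$, which tends to infinity as $\epsilon\to0$. Then
\[
C_2\,\omega_b(T)\ge\omega(T)\ge2C_1C_2\,\omega\big(T_f(\epsilon)/2\big)>2C_1C_2\,\epsilon,
\]
so (\ref{claim}) applies again. The upper bound is Theorem~\ref{upper}.
\end{proof}

\noindent
\textbf{Interpreting the Bounds}: For a tame divergence other than total variation, $\omega(T)$ lies between constant multiples of $T^{-2}$ and $T^{-1}$. The following examples cover the whole range.
\begin{itemize}
\item A bounded density gives $T_f(\epsilon)=\Theta(\epsilon^{-1/2})$. The squared Hellinger distance $1-\sum_i\sqrt{p_iq_i}$ has density $e^{-|u|/2}/4$. The normalized Jensen-Shannon divergence has density $1/(2\ln2\,(1+e^{|u|}))$. The symmetrized $\chi^2$ divergence has density at most $4e^{-2|u|}$. All three need $\exp(\Theta(1/\sqrt\epsilon))\ln n$ bins.
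\item An atom at some $u\ne0$, that is, a corner of $f$ away from $1$, gives $T_f(\epsilon)=\Theta(1/\epsilon)$. This covers all hockey-stick divergences except total variation.
\item A density proportional to $|u-1|^{\theta-1}$ on $[1/2,3/2]$, with $0<\theta\le1$, gives $T_f(\epsilon)=\Theta(\epsilon^{-1/(1+\theta)})$.
\end{itemize}
An embedding that preserves a normalized divergence within a factor $1\pm\epsilon$, with no scale factor, is $\epsilon$-additive. The lower bounds therefore apply to such embeddings as well.

\subsection{An Embedding for the Total Variation Distance}

The ladder argument fails for total variation because its mixing measure sits at $u=0$, where the intervals do not change in length. This exception is real.

\begin{theorem}
\label{tv}
For total variation and $0<\epsilon\le1$, we have $k_f(n,\epsilon)=O(\epsilon^{-3}\ln n)$.
\end{theorem}
\begin{proof}
Let $\phi$ be the indicator of $x>1/\xi$, for a small $\xi>0$. By (\ref{race}), $\E\phi(X_P)=1-e^{-\xi}=\xi+O(\xi^2)$. The maximum of $X_P$ and $X_Q$ is the sketch of the coordinatewise maximum of $P$ and $Q$, which has mass $1+TV$. Hence
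\[
\E\min(\phi(X_P),\phi(X_Q))=2(1-e^{-\xi})-(1-e^{-(1+TV)\xi})=(1-TV)\xi+O(\xi^2).
\]
These variables lie in $[0,1]$ and have mean at most $\xi$. By Bernstein's inequality, $k=O(\xi^{-3}\ln n)$ copies bring all the averages within $\xi^2$ of their means with high probability. After normalization every overlap is $1-TV+O(\xi)$. Take $\xi$ to be a small multiple of $\epsilon$.
\end{proof}

\section{The Bhattacharyya Distance and the Bayes Error}
\label{bhat}

We now apply the same techniques to two quantities that are not themselves normalized $f$-divergences. Both lower bounds use the ladder with $e^t=m$ an integer, in which every interval above level $0$ is the union of $m$ children. In each bin we pair the entry of the parent with the largest entry of its children. If the parent has image $Q'$ and the children have images $P_1',\dots,P_m'$, the defect of this pairing is the average over all parents at the given level of
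\begin{equation}
\label{treedefect}
\sum_i\Big(Q'(i)-\frac1m\max_jP_j'(i)\Big)_+.
\end{equation}

\subsection{Dimensionality Reduction for the Bhattacharyya Distance}

Let $BC(P,Q)=\sum_i\sqrt{p_iq_i}$ and $BD=-\ln BC$. Following \cite{bkp}, a histogram in $\Delta_d$ is \emph{$\alpha$-constrained} if all its entries are at least $\alpha/d$. Two such histograms have $BC\ge\alpha$. Let $k_{BD}(n,\epsilon,\alpha)$ be the least $k$ such that every set of at most $n$ of them maps into $\Delta_k$ with all values of $BD$ preserved up to additive error $\epsilon$. The images need not be $\alpha$-constrained.

\begin{theorem}
\label{bd}
There are absolute constants $c,C,\epsilon_0>0$ such that for all $\alpha,\epsilon\in(0,1]$,
\[
k_{BD}(n,\epsilon,\alpha)\le(2/\alpha)^{C/\sqrt\epsilon}\ln n.
\]
If $\epsilon\le\epsilon_0$, $\alpha\le\epsilon^2$ and $n\ge n_0(\epsilon,\alpha)$, then $k_{BD}(n,\epsilon,\alpha)\ge(1/\alpha)^{c/\sqrt\epsilon}\ln n$.
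\end{theorem}
\begin{proof}
For the upper bound we use Lemma~\ref{sketch} with $s(p,q)=\sqrt{pq}$. Since $\int((\sqrt g)')^2=12/T^2$,
\[
\int\sqrt{g(v+t)g(v)}\,dv=1-\frac12\int\left(\sqrt{g(v+t)}-\sqrt{g(v)}\right)^2dv\ge1-\frac{6t^2}{T^2}.
\]
Put $t_i=\ln(p_i/q_i)$ and $\pi_i=\sqrt{p_iq_i}/BC$. Then $\sum_i\pi_i\cosh(t_i/2)=1/BC\le1/\alpha$. The function $z\mapsto\cosh(\sqrt z/2)$ is convex, so Jensen's inequality gives $\sum_i\pi_it_i^2\le4\ln^2(2/\alpha)$. Therefore
\[
BC\left(1-\frac{24\ln^2(2/\alpha)}{T^2}\right)\le S^*\le BC.
\]
Let $T$ be a large absolute constant times $\ln(2/\alpha)/\sqrt\epsilon$. The relative loss above is then at most $\epsilon/4$, and $C_0e^{-T}\le\epsilon\alpha/4$. So every coefficient is preserved within a factor $1\pm\epsilon/2$, and every distance is preserved within $\epsilon$.

For the lower bound let $m=\lfloor\alpha^{-1/2}\rfloor$, so that $m\alpha\le\epsilon$ and $m\ge\alpha^{-1/4}$. Take disjoint copies of the $(\ln m)$-ladder and append many empty bins. Replace each histogram $P$ by $(1-\alpha)P+\alpha U$, where $U$ is uniform. With enough appended bins, two histograms that had disjoint supports now have $BC\le3\alpha/2$. A parent and a child have $BC\ge(1-\alpha)/\sqrt m$. For small $\epsilon$, the images therefore satisfy $BC\le2\alpha$ and $BC\ge(1-2\epsilon)/\sqrt m$ respectively.

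Fix a parent and define the vectors
\[
x=\sqrt{Q'},\qquad y=\frac1{\sqrt m}\sum_j\sqrt{P_j'},\qquad z=\frac1{\sqrt m}\max_j\sqrt{P_j'},
\]
with all operations taken coordinatewise. Then $\|y\|_2^2\le1+2\epsilon$ and $\langle x,y\rangle\ge1-2\epsilon$, so $\|x-y\|_2^2\le6\epsilon$. For nonnegative numbers $a_j$ we have $(\sum_ja_j-\max_ja_j)^2\le\sum_{j\ne l}a_ja_l$. This gives $\|y-z\|_2^2\le2\alpha m\le2\epsilon$. Hence (\ref{treedefect}) equals
\[
\sum_i(x_i^2-z_i^2)_+\le2\sum_ix_i(x_i-z_i)_+\le2\|x-z\|_2\le8\sqrt\epsilon.
\]
Images from different copies have overlap at most $2\alpha\le1/8$. Lemma~\ref{drift} applies with $\delta=8\sqrt\epsilon$, $\tau=1/4$ and $K=m^{1/(32\sqrt\epsilon)-1}/(4e)$, which gives the bound.
\end{proof}

\subsection{The Sharp Exponent for the Bayes Error}

The Bayes error of the histograms $P_1,\dots,P_m$ under a prior $\lambda\in\Delta_m$ is
\[
R_\lambda=1-\sum_i\max_j\lambda_jP_j(i).
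\]
Processing an observation can never lower this error, so it is natural to allow only a negligible decrease. We say that a map \emph{preserves $m$-class errors within $\epsilon$} if the error $R'_\lambda$ of the images satisfies
\[
R_\lambda-\epsilon^2/m\le R_\lambda'\le R_\lambda+\epsilon
\]
for all $m$-tuples from the set and all priors. Priors may have zero entries, so smaller tuples are included. Let $k_R(n,\epsilon,m)$ be the number of bins needed in the worst case.

\begin{theorem}
\label{bayes}
There are absolute constants $c,C>0$ such that for $m\ge2$, $0<\epsilon\le1/16$ and $n\ge n_0(m,\epsilon)$,
\[
c\,\epsilon^2\,m^{1/\epsilon-15}\ln n\le k_R(n,\epsilon,m)\le C\,\epsilon^{-4}\,m^{1/\epsilon+3}\ln n.
\]
\end{theorem}
\begin{proof}
Put $\eta=\epsilon^2/m$ and $W=m^{1/(\epsilon-\eta)}\le3m^{1/\epsilon}$. We use the profile $\phi(x)=\min(x,W)$. For every histogram $P$,
\[
Z=\E\phi(X_P)=\int_0^W(1-e^{-1/x})\,dx\ge\ln(1+W)\ge\frac{\ln m}{\epsilon-\eta}\ge1.
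\]
Fix a tuple and a prior. Let $a=1-R_\lambda$, and note that $a\ge\max_j\lambda_j$. Put $w_i=\max_j\lambda_jP_j(i)/a$, and let $j(i)$ be a class attaining this maximum. Let $Y=X_w$, with maximizing index $I$. The variable $V=\max_j\lambda_j\phi(X_{P_j})$ satisfies
\[
\min(aY,\lambda_{j(I)}W)\le V\le\min(aY,aW).
\]
The right side has mean $aZ$. The index $I$ is independent of $Y$, and $\Pr[aY>x]\le a/x$. So given $j(I)=j$, the two sides differ in mean by at most $a\ln(a/\lambda_j)$. Write $\Pr[j(I)=j]=a_j/a$, where $a_j\le\lambda_j$. Then
\[
0\le aZ-\E V\le\sum_ja_j\ln\frac a{a_j}\le\ln m,
\]
and hence $a-(\epsilon-\eta)\le\E V/Z\le a$.

Let $\xi=\eta/6$, and take an $l_1$ net of the priors with mesh $\xi$ and size at most $(3/\xi)^m$. By Bernstein's inequality, $k=O(W\xi^{-2}m\ln(n/\xi))$ copies suffice to bring the averages of all the variables $V$ and $\phi(X_P)$ within $\xi Z$ of their means, for all tuples and all priors in the net. After normalization, $1-R'_\lambda$ is within $4\xi$ of $\E V/Z$. Both $R_\lambda$ and $R_\lambda'$ are $1$-Lipschitz in $\lambda$, so passing to arbitrary priors costs $2\xi$ more. For $n\ge m/\epsilon$ this proves the upper bound.

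For the lower bound take disjoint copies of the $(\ln m)$-ladder. The children of a parent have Bayes error $0$ under the uniform prior, so $\frac1m\sum_i\max_jP_j'(i)\ge1-\epsilon$. A child and its parent have Bayes error $\frac1{m+1}$ under the prior $(\frac1{m+1},\frac m{m+1})$. The error of their images is
\[
\frac1{m+1}\Big(1-\sum_i(P_j'(i)-mQ'(i))_+\Big),
\]
so the sum in this expression is at most $(m+1)\eta$. It follows that (\ref{treedefect}) is at most
\[
1-\frac1m\sum_i\max_jP_j'(i)+\frac1m\sum_j\sum_i(P_j'(i)-mQ'(i))_+\le\epsilon+(m+1)\eta\le\epsilon\left(1+\tfrac32\epsilon\right).
\]
The overlap of two histograms is twice their Bayes error under the uniform prior. It is thus at most $2\epsilon$ for images from different copies. Apply Lemma~\ref{drift} with $\delta=\epsilon(1+3\epsilon/2)$ and $\tau=4\epsilon$. Then $\epsilon m^{1/\epsilon-29/2}\le K\le m^{1/\epsilon}$ and $\ln(e(K+1))=O(\sqrt m/\epsilon)$, which gives the result.
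\end{proof}

\section{The Class of Unbounded Divergences}
\label{kl}

The remaining class contains the Kullback-Leibler, Jeffreys and Pearson $\chi^2$ divergences. Here a direct argument rules out sublinear dimension, however large the permitted additive error. The instance uses very small entries, so it says nothing about histograms with a prescribed lower bound on their entries.

\begin{theorem}
\label{unbounded}
For every unbounded divergence and every $\epsilon>0$ we have $k_f(n,\epsilon)\ge(n-1)/4$. This holds even for histograms with strictly positive entries.
\end{theorem}
\begin{proof}
After exchanging the arguments if necessary, assume $f'(\infty)=\infty$. Adding a multiple of $x-1$ to $f$ does not change $D_f$, so we may assume $f\ge0$. The summand $\psi(p,q)=qf(p/q)$ is then nonnegative, convex in each argument and zero on the diagonal. In particular, it does not decrease as $q$ moves away from $p$.

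We may assume $r=\lfloor n/2\rfloor\ge2$. We use $r+1$ bins and a small $\zeta>0$. For $j\le r$, let $P_j$ have mass $1/2$ in bin $j$, mass $1/(4r)$ in each other bin up to $r$, and the rest in bin $r+1$. Let $Q_j$ have mass $\zeta$ in bin $j$ and mass $(1-\zeta)/r$ in every other bin. Put $M=\psi(1/2,\zeta)$, which tends to infinity as $\zeta\to0$. Convexity in the first argument gives $\psi(1/(4r),\zeta)\le M/(2r)$. Hence
\[
D_f(P_j,Q_j)\ge M,\qquad D_f(P_j,Q_l)\le\frac M{2r}+C\quad(j\ne l),
\]
where $C$ does not depend on $\zeta$. Choose $\zeta$ so that $(M-\epsilon)/r>M/(2r)+C+\epsilon$.

Suppose there is an embedding with $k<r/2$. For each $j$, some bin contributes at least $(M-\epsilon)/r$ to $D_f(P_j',Q_j')$. Let $p_j\ne q_j$ be the two entries in that bin. By the pigeonhole principle, two indices $j\ne l$ share both the bin and the sign of $p-q$. Name them so that $q_l\le q_j$ if the sign is positive, and $q_l\ge q_j$ if it is negative. Then
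\[
D_f(P_j',Q_l')\ge\psi(p_j,q_l)\ge\psi(p_j,q_j)>D_f(P_j,Q_l)+\epsilon,
\]
a contradiction.
\end{proof}

\section{Conclusions}
\label{conclude}

We have classified the $f$-divergences by the number of bins needed to preserve their values additively on the simplex. Logarithmic dimension is possible exactly for the bounded ones, and among these only total variation allows a polynomial dependence on the accuracy. For the other tame divergences, the exponent is determined up to constants by the concentration of $f''$. The same two techniques give matching bounds for the Bhattacharyya distance and for Bayes errors, in the ranges stated in Theorems~\ref{bd} and \ref{bayes}.

Three questions remain. For bounded divergences that are not tame, our upper and lower bounds need not match, and a complete formula would have to account for the tails of the mixing measure. For the Bhattacharyya distance, we have not determined the dependence on $\alpha$ when $\alpha>\epsilon^2$. Finally, Theorem~\ref{bayes} identifies the constant in the exponent for Bayes errors, and it would be interesting to find the corresponding constant for the Hellinger distance.

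\end{document}
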